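# A root condition for empirical-bias bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruppert's empirical-bias bandwidth selector (EBBS) estimates the bias of a local polynomial fit by regressing the fit on $t$ powers of the bandwidth. It then stops at the first local minimum of the estimated mean square error (MSE). We ask whether a bias can grow without this regression detecting it. On a geometric grid the bias estimate is a linear filter, and the answer depends on whether its characteristic polynomial has a zero outside the unit disc. For $t=1$ it never does. For $t\ge2$ it always does if at most one smaller bandwidth enters the regression, as in all of Ruppert's settings.

We bound the maximal risk over Hölder classes from above and below, for any dimension $d$, degree $p$ and derivative. We assume normal errors, a locally regular design, a polynomial kernel, a grid of fixed ratio and fixed upper end, and a shrinking window over which both the estimated MSE and the loss are averaged. The interpolation and final smoothing steps of EBBS are omitted. With a window of radius $n^{-1/(2p+2+d)}$, one-term EBBS adapts to every smoothness up to $p+1$ within a factor $\log^2n$, and this factor is sharp at smoothness $p+1$. With the same window, the above versions with $t\ge2$ are not uniformly consistent. Two repairs are given.

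*Key words and phrases.* Adaptive estimation, derivative estimation, local bandwidth, local regression, uniform consistency, zero-stability.

*Short title.* A root condition for EBBS.

## 1 Introduction

Consider the regression model
$$Y_i=m(X_i)+\sigma(X_i)\epsilon_i,\qquad i=1,\dots,n,$$
with $X_i\in\mathbb R^d$. All expectations are conditional on the $X_i$. We wish to estimate a partial derivative $m^{(\mathbf k)}$ of order $K=|\mathbf k|\ge0$. Let $\hat m^{(\mathbf k)}(x;h)$ be the local polynomial estimate of degree $p\ge K$ with bandwidth $h$, and put $r=p+1-K$.

To choose $h$, Ruppert (1995) watches the estimate change as $h$ varies. Near each candidate bandwidth he fits the curve
$$bc_0+bc_rh^r+\dots+bc_{r+t-1}h^{r+t-1}\tag{1}$$
to the estimates, and takes the nonconstant part as the bias. His simulations generally favor $t=2$.

Model (1) is never exactly true, so it is natural to ask what it can miss. Take a local linear fit at $0$, a continuous uniform design, and $m(x)=|x|^5$. The bias is proportional to $h^5$. Fit (1) with $t=2$ at three bandwidths $h/q,\,h,\,hq$, as Ruppert recommends. The fitted bias at $h$ is exactly zero, for every $h$ and every $q>1$. We will show that this is an instability of the kind found by Dahlquist (1956) in multistep methods for differential equations, and that it determines the worst-case risk of EBBS.

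Ruppert (1995, section 3) finds the mean and variance of the fitted coefficients when $m$ has five derivatives. We know of no risk bound for the selected estimator. Fan, Gijbels, Hu, and Huang (1996) give asymptotics for the related plug-in selector of Fan and Gijbels (1995). Armstrong and Kolesár (2020) show that bandwidths derived from the leading bias term can be very poor when that term vanishes. The failure found here is different, since it is caused by *adding* a term to the bias model.

Rules that compare estimates across all scales are known to be rate adaptive (Lepski 1990; Lepski, Mammen, and Spokoiny 1997; Goldenshluger and Lepski 2011). For a rule that compares only neighbors, the closest result we know is by Raus and Hämarik (2017). By telescoping, they show that some local minimizer of the quasi-optimality function in Tikhonov regularization is optimal up to a logarithm. The late-stopping step in our Theorem 2 extends that argument to general filters.

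Under the assumptions of section 3.2, we find the following.

1. Each bias filter has a *root exponent* $\alpha\ge0$. If the window has the order of the optimal bandwidth for smoothness $s\le p+1$, the maximal risk is $n^{-2(s-K-\alpha)_+/(2s+d)+o(1)}$. Thus the filter costs $\alpha$ derivatives.
2. With $t=1$ we have $\alpha=0$. For that window the exact price of EBBS is a factor $\log^2n$.
3. With $t\ge2$ and at most one smaller bandwidth in the fit, $\alpha>r$. For that window EBBS is not uniformly consistent, and there are fixed functions at which it converges arbitrarily slowly.
4. At a single point, no rule that scans these unstable bias estimates upward has a better rate than a fixed bandwidth.
5. Stability can be restored for every $t$ by using enough smaller bandwidths. Alternatively, one extra stopping test removes both the instability and the logarithm.

## 2 The algorithm

We use the kernel $\mathcal K(u)=(1-|u|^2)_+^\kappa$, with $\kappa\ge1$ an integer. The candidate bandwidths are $h_j=h_0q^j$, $0\le j\le M$. Here $q>1$ is fixed, $h_0\to0$, and $h_M$ is the last grid point not exceeding a fixed $h_b$. The grid is extended at both ends as the fits require. Write
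$$\hat m_j(x)=\hat m^{(\mathbf k)}(x;h_j)=\sum_i\omega_{ij}(x)Y_i.$$

### 2.1 Estimating bias

Let $J_2\ge1$ and $J_1+J_2\ge t$. EBBS fits (1) by least squares to the points $(h_{j+i},\hat m_{j+i}(x))$, $-J_1\le i\le J_2$, and evaluates the nonconstant part at $h_j$. The span of the terms in (1) is scale invariant, so the result is
$$\hat B_j(x)=\sum_{i=-J_-}^{J_+}w_i\,\hat m_{j+i}(x),\tag{2}$$
with weights that do not depend on $j$, $x$ or the design. Here $J_-=\max(0,J_1)$, and $J_+$ is the index of the last nonzero weight. Put $W(z)=\sum w_iz^i$. The fit is exact when (1) holds, so
$$W(1)=0,\qquad W(q^r)=\dots=W(q^{r+t-1})=1.\tag{3}$$

More generally, a *filter* is any fixed set of real weights in (2) with $J_\pm\ge0$, $w_{J_+}\ne0$ and $W(1)=0$. Its *zeros* are those of the polynomial $z^{J_-}W(z)$. Its *root exponent* $\alpha\ge0$ is defined by letting $q^\alpha$ be the largest modulus of a zero. Following Dahlquist, we say that the *root condition* holds if $\alpha=0$ and all zeros of modulus one are simple.

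### 2.2 Estimating variance

EBBS averages the estimated MSE over a window around the point of interest $x_0$. Let the probability measure $\nu$ give the averaging weights, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. The variance term is
$$\hat V_j=\int\hat\sigma^2(x)\,\hat v_j(x)\,\nu(dx),\qquad \hat v_j(x)=\sum_i\omega_{ij}^2(x).$$

### 2.3 Selecting bandwidths

The smoothed MSE is $Q_j=\|\hat B_j\|^2+\hat V_j$. Its first local minimum is
$$\hat j=\min\{j<M:Q_{j+1}\ge Q_j\},$$
with $\hat j=M$ if there is no such $j$. We study the risk that $Q_j$ is meant to estimate,
$$R_n(m)=E\|\hat m_{\hat j}-m^{(\mathbf k)}\|^2.$$

### 2.4 Remarks

We allow the left endpoint to count as a local minimum. We omit Ruppert's cubic interpolation of $Q$ and his final moving average of the bandwidths. His setting *span* $=0$ corresponds to a point mass $\nu$ at $x_0$. In that case the moving average has no effect, and $R_n$ is the pointwise risk.

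## 3 Asymptotic theory

### 3.1 The zeros of the filter

**Theorem 1.**

*(a) The EBBS filter with $t=1$ satisfies the root condition, for all $q,r,J_1,J_2$.*

*(b) If a filter satisfies (3) with $t\ge2$, and $J_+\ge J_--1$, then $\alpha>r+t-2\ge r$. This covers EBBS whenever $t\ge2$ and $J_1\le1$.*

*(c) For all $q,r,t$, some filter with $J_+=0$ satisfies both (3) and the root condition.*

*Proof.* (a) Let $N=J_1+J_2+1$, $\tau=q^r=e^{2u}$, and $G(z)=1+z+\dots+z^{N-1}$. The weights are a positive multiple of $\tau^i$ minus its average. Hence the zeros with $|z|\ge1$ are the solutions of $F(z)=1$, where
$$F(z)=\frac{G(\tau)G(z)}{N\,G(\tau z)}.$$
This function is analytic on $|z|\ge1$ and at infinity.

Let $z=e^{2iy}$ with $0<|y|\le\pi/2$. If $\sin Ny=0$ then $F(z)=0$. Otherwise the identity $|e^{2u+2iy}-1|^2=4e^{2u}(\sinh^2u+\sin^2y)$ gives
$$|F(z)|^2=\frac{\csc^2y+\operatorname{csch}^2u}{N^2(\csc^2Ny+\operatorname{csch}^2Nu)}.$$
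The denominator minus the numerator is $\phi(y)-\phi(iu)$, where
$$\phi(y)=N^2\csc^2Ny-\csc^2y=\sum_{k=1}^{N-1}\csc^2(y+k\pi/N),\qquad\phi(0)=\frac{N^2-1}3.$$
Since $|\sin(x+iu)|^2=\sin^2x+\sinh^2u$, the sum shows that $|\phi(iu)|<\phi(0)$. On $|y|<\pi/N$ the function $\phi$ is even and convex, so $\phi(y)\ge\phi(0)$. On $\pi/N\le|y|\le\pi/2$ we have $\phi(y)\ge N^2-N^2/4>\phi(0)$.

Thus $|F|<1$ on the unit circle except at $z=1$. By the maximum principle, $|F|<1$ on $|z|>1$ as well. Finally, $W'(1)=\sum iw_i$ is a positive multiple of the covariance of two increasing sequences, so the zero at 1 is simple.

(b) Let $z_l$ be the $J_-+J_+$ zeros, and let $x>q^\alpha$ be real. Then $\operatorname{Re}\{x/(x-z_l)\}>1/2$ for each $l$, and the zero at 1 contributes more than 1. Therefore
$$\frac{xW'(x)}{W(x)}=-J_-+\sum_l\operatorname{Re}\frac{x}{x-z_l}>\frac{J_++1-J_-}{2}\ge0 .$$
So $|W|$ is strictly increasing on $[q^\alpha,\infty)$. Since $W(q^{r+t-2})=W(q^{r+t-1})$, we must have $\alpha>r+t-2$. For EBBS at least two weights are nonzero, so $J_1\le1$ implies $J_+\ge0\ge J_--1$.

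(c) Choose a real polynomial $f$ with $e^{f(y)}=1/(1-y)$ at the points $y=q^{-r},\dots,q^{-(r+t-1)}$. Let $G_N$ be the $N$th Taylor polynomial of $e^f$, plus the Lagrange interpolant of the remainder at these points. Then $G_N\to e^f$ uniformly on $|y|\le1$, so $G_N$ has no zero there for large $N$. Take $W(z)=(1-1/z)G_N(1/z)$. ∎

### 3.2 The risk

Let $U(x,h)$ be the closed ball of radius $h$ about $x$. We make three assumptions.

**(A1)** The $\epsilon_i$ are iid $N(0,1)$. The function $\sigma$ lies between two positive constants and is continuous at $x_0$. The estimate $\hat\sigma(\cdot)$ does not depend on $j$ and takes values in a fixed interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. It is otherwise arbitrary.

**(A2)** There is $f_0>0$ such that
$$\frac1{nh^d}\sum_i\varphi\Big(\frac{X_i-x}{h}\Big)\to f_0\int\varphi$$
for every continuous $\varphi$ of compact support, along all sequences $x\to x_0$ and $h\to0$ with $\liminf h/h_0>0$.

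**(A3)** The measure $\nu$ is supported on $U(x_0,\lambda)$, where $h_0\le\lambda\to0$. Also $\nu(U(x,h))\le C(h/\lambda)^d$ for all $x$ and all $h\ge h_0$.

Assumption (A2) is of a standard type; compare Armstrong and Kolesár (2020). It holds at an interior point of a regular lattice if $nh_0^d\to\infty$. It holds almost surely for an iid design with a density that is continuous and positive at $x_0$, if $nh_0^d/\log n\to\infty$. Assumption (A3) covers *span* $=0$, with $\lambda=h_0$. It also covers triangular weights on a grid of mesh at most $h_0$.

Fix $s$ with $K<s\le p+1$, and let $s'=\lceil s\rceil-1$. Let $\mathcal F(s,L)$ be the class of functions whose derivatives of order $s'$ are Hölder continuous with exponent $s-s'$ and constant $L$. Put
$$\bar R_n=\sup_{m\in\mathcal F(s,L)}R_n(m),\qquad v(h)=\frac1{nh^{d+2K}},\qquad h_*=n^{-1/(2s+d)},$$
and let $v_j=v(h_j)$. The usual optimal rate (Stone 1982) is
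$$\rho_n=v(h_*)=n^{-2(s-K)/(2s+d)}.$$
Assumptions (A1)–(A3) are in force from now on. Inequalities hold for large $n$, with positive constants $c,C$ that do not depend on $n$, $j$, $x$ or $m$.

**Theorem 2.** *Suppose $h_0=O(h_*)$. For every filter,*
$$\bar R_n\le C\big[\min\{1,\rho_n\Gamma_n^2\}+v(\lambda)\big].$$
*Here $\Gamma_n=\log n$ under the root condition, and $\Gamma_n=h_*^{-\alpha}(\log n)^{J_-+J_+}$ otherwise.*

**Theorem 3.** *Suppose $h_*=O(\lambda)$. For every filter,*
$$\bar R_n\ge c\max\big[v(\lambda)\log^2(1/\lambda),\ \min\{1,v(\lambda)\lambda^{-2\alpha}\}\big].$$

Combining Theorems 1–3 gives the main conclusion.

**Corollary 1.**

*(a) Let $\lambda\asymp h_*$. For every filter,*
$$\bar R_n=n^{-2(s-K-\alpha)_+/(2s+d)+o(1)},$$
*and $\bar R_n\to0$ if and only if $\alpha<s-K$. Under the root condition, $\bar R_n\asymp\rho_n\log^2n$.*

*(b) Let $h_0=(n^{-1}\log^2n)^{1/d}$ and $\lambda=n^{-1/(2p+2+d)}$. For all $s\in(K,p+1]$ and $L>0$, EBBS with $t=1$ has $\bar R_n=O(\rho_n\log^2n)$. For the same $s$ and $L$, EBBS with $t\ge2$ and $J_1\le1$ has $\liminf\bar R_n>0$.*

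For (b), note that $\lambda\ge h_*$, that $v(\lambda)\le\rho_n$, and that $v(\lambda)\lambda^{-2r}=1$.

### 3.3 Proof of the upper bound

Put $B_j=E\hat B_j$ and $\xi_j=\hat B_j-B_j$. Write $\xi_j(x)=T_j(x)^t\epsilon$, and regard $T_j$ as an operator from $\mathbb R^n$ to $L^2(\nu)$. Its Hilbert–Schmidt norm satisfies $\|T_j\|_{HS}^2=E\|\xi_j\|^2$.

**Lemma 1.** *For every sufficiently small fixed $H>0$, the following hold for $x,x'\in U(x_0,\lambda)$.*

*(i) $cv_j\le\hat v_j(x)\le Cv_j$. For $m\in\mathcal F(s,L)$, the bias of $\hat m_j(x)$ is at most $Ch_j^{s-K}$ in absolute value.*

*(ii) $|T_j(x)|^2\le Cv_j$ and $|T_j(x)-T_j(x')|^2\le Cv_j|x-x'|^2/h_j^2$. Also $\|T_j\|_{op}^2\le Cv_j(h_j/\lambda)^d$.*

*(iii) If $h_j\le H$, then $\hat v_j(x)-\hat v_{j+1}(x)\ge cv_j$. Hence $\hat V_j-\hat V_{j+1}\ge c_0v_j$ for some $c_0>0$. Also $\|T_{j+1}\|_{HS}\le\|T_j\|_{HS}$.*

*Proof.* By a subsequence argument, the averages in (A2) are uniformly as close to their limits as we wish once $h$ and $|x-x_0|$ are small and $n$ is large.

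Let $\mathbf P(u)$ be the vector of monomials of degree at most $p$, and let $u_i=(X_i-x)/h_j$. For small $h_j$, at most $Cnh_j^d$ of the $u_i$ lie in the unit ball, and the matrix
$$S=(nh_j^d)^{-1}\sum_i\mathbf P(u_i)\mathbf P(u_i)^t\mathcal K(u_i)$$
has a bounded inverse. Both facts extend to the boundedly many larger $h_j$, since enlarging $h$ increases the kernel weights. Now
$$\omega_{ij}(x)=\frac{\mathbf k!}{nh_j^{d+K}}\,[S^{-1}\mathbf P(u_i)]_{\mathbf k}\,\mathcal K(u_i).\tag{4}$$
So $\omega_{ij}$ is bounded by $C/(nh_j^{d+K})$ and has Lipschitz constant at most $C/(nh_j^{d+K+1})$. With Taylor's theorem and the reproduction of polynomials, this gives the upper bounds in (i) and the first two bounds in (ii). The lower bound in (i) follows by applying the Cauchy–Schwarz inequality to $\sum_i\omega_{ij}(x)(X_i-x)^{\mathbf k}=\mathbf k!$.

The covariance of $\xi_j(x)$ and $\xi_j(x')$ is at most $Cv_j$ in absolute value, and it vanishes if $|x-x'|>2q^{J_+}h_j$. Schur's test and (A3) then bound the operator norm.

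For small $h_j$, the ratios $\hat v_j(x)/v_j$ and $|T_j(x)|^2/v_j$ are uniformly close to constants. These constants are positive multiples of the squared $L^2$ norms of the equivalent kernel and of a combination of its dilates. The combination is nonzero, because only the dilate with index $J_+$ reaches the outermost annulus. Since $v_{j+1}\le v_j/q$, (iii) follows. ∎

*Proof of Theorem 2.* Let $\mathcal E_j=\hat m_j-m^{(\mathbf k)}$, and fix a small $\delta>0$. We have $h^{s-K}=(h/h_*)^{s+d/2}v(h)^{1/2}$. So we can choose $j_*\ge0$ with $h_{j_*}\asymp h_*$ such that, for all $m\in\mathcal F(s,L)$ and $0\le j<j_*$, both $\|B_j\|$ and $\|B_{j+1}\|$ are at most $\delta v_j^{1/2}$.

*Early stopping.* The Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi, and Massart 2013, chapters 3 and 5) give, for any linear $T$ and $y>0$,
$$P\big\{\big|\|T\epsilon\|-\|T\|_{HS}\big|>(1+y)\|T\|_{op}\big\}\le2e^{-y^2/2}.\tag{5}$$
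Let $j<j_*$. Outside an event of probability $C\exp\{-c(\lambda/h_j)^d\}$, the norm $\|\hat B_i\|$ is within $2\delta v_j^{1/2}$ of $\|T_i\|_{HS}$ for $i=j,j+1$. By Lemma 1(iii) we then have
$$\|\hat B_{j+1}\|^2-\|\hat B_j\|^2\le C\delta v_j<c_0v_j,$$
so $\hat j\ne j$. Since $E\|\mathcal E_j\|^4\le Cv_j^2$, the Cauchy–Schwarz inequality gives
$$E\big[\|\mathcal E_{\hat j}\|^2;\ \hat j<j_*\big]\le C\sum_jv_j\,e^{-c(\lambda/h_j)^d}\le Cv(\lambda).\tag{6}$$

*Late stopping.* For $j_*\le j\le\hat j$ we have
$$\sum_iw_i\mathcal E_{j+i}=\hat B_j,\qquad\|\hat B_j\|^2\le Q_j\le Q_{j_*}.$$
This is a linear recurrence with bounded forcing. Let $\mathbf G$ be the companion matrix of $z^{J_-}W(z)$. Solving the recurrence gives
$$\|\mathcal E_{\hat j}\|\le CZ\sum_{k=0}^{M-j_*+1}\|\mathbf G^k\|_{op},\qquad Z=Q_{j_*}^{1/2}+\sum_{i=-J_-}^{J_+}\|\mathcal E_{j_*+i}\|.$$
Lemma 1 gives $EZ^2\le C\rho_n$. Under the root condition the powers of $\mathbf G$ are bounded. In general $\|\mathbf G^k\|_{op}\le C(k+1)^{J_-+J_+-1}q^{\alpha k}$. Since $q^{M-j_*}\asymp1/h_*$, the sum is at most $C\Gamma_n$.

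So late stopping contributes at most $C\rho_n\Gamma_n^2$. It also contributes at most $C$, because all biases are bounded and $\sum_{j\ge j_*}v_j\le C\rho_n$. ∎

### 3.4 Prescribing the bias

The lower bound rests on the fact that any sequence can be made the bias, exactly and at every point of the window at once. Fix $1/q<a_1<a_2<1$. Then fix $D\ge q^{J_++1}$ so large that $1/q+1/D<a_1$ and $a_2<1-1/D$. Let $j_H$ be the last index with $h_{j_H}\le H$, where $H\le h_b$ is small.

**Lemma 2.** *Let $0\le\ell\le\lambda$ and $-J_-\le j_1\le j_2\le j_H$, with $h_{j_1}\ge D\ell$. Given real numbers $b_{j_1},\dots,b_{j_2}$, put $b_j=0$ for $j<j_1$ and $b_j=b_{j_2}$ for $j>j_2$. Let*
$$\Lambda=\max_{j_1\le j\le j_2}|b_j|\,h_j^{K-s}.$$
*Then there is an infinitely differentiable $m\in\mathcal F(s,C\Lambda)$ that vanishes near $U(x_0,\ell)$ and satisfies $E\hat m_j(x)=b_j$ for all $j$ and all $x\in U(x_0,\ell)$.*

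*Proof.* Take $x_0=0$ and let $\pi(y)=y^{\mathbf k}/\mathbf k!$. Let $\chi$ be smooth, equal to 1 on $|u|\le a_1$ and to 0 on $|u|\ge a_2$. Let $\psi\ge0$ be smooth, not identically zero, and supported in $a_1\le|u|\le a_2$.

For $j_1\le j\le j_2$, choose a polynomial $P_j$ of degree at most $p+2\kappa$ so that $G_j=\chi\pi-\psi P_j$ satisfies
$$\sum_iP(X_i/h_j)\,G_j(X_i/h_j)=0\tag{7}$$
for every polynomial $P$ of degree at most $p+2\kappa$. By (A2), the normalized matrix of this linear system is close to a fixed positive definite matrix. So $P_j$ exists and has bounded coefficients.

Put $g_j(y)=\pi(y)-h_j^KG_j(y/h_j)$. Then $g_j=0$ for $|y|\le a_1h_j$, and $g_j=\pi$ for $|y|\ge a_2h_j$.

Let $|x|\le\ell$, and apply the smoother at $x$ to $g_j$. If the bandwidth is at most $h_{j-1}$, the smoother sees only zeros. If the bandwidth is at least $h_j$, the support of $g_j-\pi$ lies inside that of the kernel. On that set the weight (4) is a polynomial in $X_i$ of degree at most $p+2\kappa$. By (7) the smoother then gives the same result for $g_j$ as for $\pi$, namely 1. Hence
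$$m=\sum_{j=j_1}^{j_2}(b_j-b_{j-1})\,g_j$$
has the required expectations.

On the annulus $h_{j-1}<|y|\le h_j$ we have $m=b_{j-1}\pi+(b_j-b_{j-1})g_j$. Beyond $h_{j_2}$ we have $m=b_{j_2}\pi$. Therefore
$$|\partial^{\boldsymbol\beta}m(y)|\le C\Lambda|y|^{s-|\boldsymbol\beta|},\qquad|\boldsymbol\beta|\le s'+1.$$
Let $|y'|\le|y|$. If $|y-y'|\ge|y|/2$, the Hölder bound follows from the case $|\boldsymbol\beta|=s'$. Otherwise it follows from the case $|\boldsymbol\beta|=s'+1$ and the mean value theorem. ∎

### 3.5 Getting past the noise

At bandwidths comparable to $\lambda$, averaging no longer suppresses the noise, and the search may stop by accident. We need it to continue with probability bounded away from zero.

Fix $\theta\in(q^{-1/2},1)$ with $W(\theta)\ne0$. Let $j_1$ be the first index with $h_{j_1}\ge D\lambda$, and put $j'=j_1-J_+-1$. Then $j'\ge0$ and $h_{j'}\asymp\lambda$.

**Lemma 3.** *For each $\delta\in(0,1)$, the event $\mathcal G_\delta$ on which*
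$$\|\xi_{j+1}\|^2-\|\xi_j\|^2\le\delta v_j\qquad(0\le j<j'),\tag{8}$$
$$\|\xi_j\|\le\delta\,v(\lambda)^{1/2}\theta^{j-j_1}\qquad(j'\le j\le M)\tag{9}$$
*has probability bounded away from zero.*

*Proof.* We remove the coarse-scale noise gradually, so that the expected value of $\|\xi_j\|^2$ never rises by much from one scale to the next. Take $\eta>0$ small enough that $h_{j'}\le\lambda/\eta$, and let $N=\lceil1/\eta\rceil$. In this proof $C$ does not depend on $\eta$.

We define numbers $\eta=\eta_1>\dots>\eta_{N+1}>0$ and orthogonal projections $\Pi_1,\dots,\Pi_N$ of $\mathbb R^n$ recursively. Given $\eta_l$, let $\Pi_l$ project onto the span of the vectors $T_j(x)$ with $\eta_l\lambda\le h_j\le\lambda/\eta$ and $x$ in a minimal $\eta\eta_l\lambda$-net of $U(x_0,\lambda)$. Its rank is at most some $d_l$ that does not depend on $n$. By Lemma 1(ii),
$$\|T_j(I-\Pi_l)\|_{HS}^2\le C\eta^2v_j\qquad(\eta_l\lambda\le h_j\le\lambda/\eta).\tag{10}$$
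Since $\|T_j\Pi_l\|_{HS}^2\le d_l\|T_j\|_{op}^2$, we can choose $\eta_{l+1}$, independent of $n$, so that
$$\|T_j\Pi_l\|_{HS}^2\le\eta v_j\qquad(h_j<\eta_{l+1}\lambda).\tag{11}$$

Let $\epsilon^{(1)},\dots,\epsilon^{(N)}$ be independent copies of $\epsilon$. We may represent $\epsilon$ as $\epsilon'+\epsilon''$, where
$$\epsilon'=N^{-1/2}\sum_l(I-\Pi_l)\epsilon^{(l)},\qquad\epsilon''=N^{-1/2}\sum_l\Pi_l\epsilon^{(l)}.$$
These two vectors are independent. Put $\xi_j'=T_j\epsilon'$, so that $E\|\xi_j'\|^2=N^{-1}\sum_l\|T_j(I-\Pi_l)\|_{HS}^2$.

Fix $j<j'$. For all but at most one $l$, either $h_j\ge\eta_l\lambda$ or $h_j<\eta_{l+1}\lambda$. In the first case apply (10) at $j+1$. In the second apply (11) and Lemma 1(iii). In both cases
$$\|T_{j+1}(I-\Pi_l)\|_{HS}^2-\|T_j(I-\Pi_l)\|_{HS}^2\le C\eta v_j.$$
The exceptional $l$ contributes at most $Cv_j/N$ to the average. Hence
$$E\|\xi_{j+1}'\|^2-E\|\xi_j'\|^2\le C\eta v_j.\tag{12}$$

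The covariance operator of $\xi_j'$ has norm at most $Cv_j(h_j/\lambda)^d$ and trace at most $Cv_j$. By (10), the trace is at most $C\eta^2v_j$ when $\eta\lambda\le h_j\le\lambda/\eta$. The variance of $\|\xi_j'\|^2$ is at most twice the product of the norm and the trace. Summing geometric series, we get
$$\sum_{j\le j'}v_j^{-2}\operatorname{Var}\|\xi_j'\|^2\le C\eta\tag{13}$$
and
$$\sum_{j\ge j'}\frac{E\|\xi_j'\|^2}{v(\lambda)\theta^{2(j-j_1)}}\le C\eta^2+C\sum_{h_j>\lambda/\eta}(q\theta^2)^{-(j-j_1)}.\tag{14}$$
The right side of (14) tends to zero with $\eta$, uniformly in $n$.

Now fix $\eta$ small enough. By (12)–(14) and the inequalities of Chebyshev and Markov, there is an event of probability at least $1/2$ on which the $\xi_j'$ satisfy (8) and (9) with $\delta/2$ in place of $\delta$, and $\|\xi_j'\|^2\le Cv_j$ for $j\le j'$.

Independently, for any fixed $\delta'>0$, we have $|\epsilon''|\le\delta'$ with probability at least $\prod_lP(\chi^2_{d_l}\le\delta'^2/N)>0$. On that event $\|T_j\epsilon''\|\le C\delta'v_j^{1/2}$ for all $j$. If $\delta'$ is small, the intersection of the two events is contained in $\mathcal G_\delta$. ∎

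### 3.6 Proof of the lower bound

We give EBBS a decreasing bias that it can see, which keeps the search going. Beneath it we place a growing bias that leaves the estimated MSE decreasing.

*Proof of Theorem 3.* Let $k_H=j_H-j_1$, so that $q^{k_H}\asymp1/\lambda$. Put $A=a\,v(\lambda)^{1/2}$ for a small constant $a>0$. Apply Lemma 2 with $\ell=\lambda$, $j_2=j_H$, and
$$b_{j_1+k}=A\{\theta^k/W(\theta)+u_k\},\qquad0\le k\le k_H.$$
We use two choices of $u_k$.

*Case 1.* Let $\mu\ge1$ be the multiplicity of the zero at 1, and put $u_k=k^\mu/\sum_iw_ii^\mu$. Then $\sum_iw_iu_{k+i}=1$.

*Case 2 (when $\alpha>0$).* Let $z$ be a zero with $|z|=q^\alpha$, and put
$$u_k=\frac{\operatorname{Re}(\zeta z^k)}{\max\{1,\ v(\lambda)^{1/2}|z|^{k_H}\}}.$$
Then $\sum_iw_iu_{k+i}=0$. We choose $\zeta$ on the unit circle so that
$$|\operatorname{Re}(\zeta z^k)|\ge c|z|^k\qquad(k_H-J_+\le k\le k_H).\tag{15}$$
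This is possible because each $k$ excludes arcs of total length $O(c)$.

Since $h_*=O(\lambda)$, we have $A\lambda^{K-s}\le Ca$. In Case 1 this gives $\Lambda\le Ca$. In Case 2 the sequence $|z|^kh_{j_1+k}^{K-s}$ is monotone, so it suffices to check $k=0$ and $k=k_H$, and again $\Lambda\le Ca$. Thus $m\in\mathcal F(s,L)$ if $a$ is small.

Take $\delta<a(1-\theta)/4$. We claim that if $a$ is small enough, then on $\mathcal G_\delta$ we have $Q_{j+1}<Q_j$ for all $j<j_H-J_+$. There are three ranges, and in each we use Lemma 1(iii).

- For $j<j'$ we have $B_j=B_{j+1}=0$. By (8), $Q_{j+1}-Q_j\le(\delta-c_0)v_j<0$.
- For $j'\le j<j_1+J_-$ we have $|B_{j+1}|\le CA$ and $v_j\asymp v(\lambda)$. By (9), $\|\hat B_{j+1}\|^2\le C(a+\delta)^2v_j<c_0v_j$.
- For $j_1+J_-\le j\le j_H-J_+$, the function $B_j$ is constant on the window. It equals $A(\theta^{j-j_1}+1)$ in Case 1 and $A\theta^{j-j_1}$ in Case 2. So for $j<j_H-J_+$, (9) gives
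$$\|\hat B_j\|-\|\hat B_{j+1}\|\ge v(\lambda)^{1/2}\theta^{j-j_1}\{a(1-\theta)-2\delta\}>0.$$

Therefore $\hat j\ge j_H-J_+$ on $\mathcal G_\delta$. For every $j\ge j_H-J_+$, the bias of $\hat m_j$ is a constant of absolute value at least $\Delta_n$, where
$$\Delta_n=c\,v(\lambda)^{1/2}\log(1/\lambda)\ \text{ in Case 1},\qquad\Delta_n=c\min\{1,v(\lambda)^{1/2}\lambda^{-\alpha}\}\ \text{ in Case 2}.$$
The noise in these boundedly many estimates is $O_P(n^{-1/2})=o_P(\Delta_n)$. By Lemma 3, $R_n(m)\ge c\Delta_n^2$. If $\alpha=0$, the second bound in the theorem follows from the first. ∎

The functions just constructed change with $n$. A gliding hump argument produces a single function.

**Corollary 2.** *Suppose $h_*=O(\lambda)$ and $\liminf v(\lambda)\lambda^{-2\alpha}>0$. For every positive sequence $\delta_n\to0$ there is a fixed $m\in\mathcal F(s,L)$ with $\limsup R_n(m)/\delta_n=\infty$.*

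*Proof.* Let $m_0\in\mathcal F(s,L)$ vanish near $x_0$, and let $L'>0$. We first show that there is $c>0$ such that, for all large $n$, some $m_1\in\mathcal F(s,L')$ vanishing near $x_0$ has $R_n(m_0+m_1)\ge c$.

Decrease $H$ so that $m_0=0$ on $U(x_0,2H)$. Let $m_1$ be $u$ times the function of Case 2, with $a$ small and $u\in[1/2,1]$. Adding $m_0$ does not change $\hat m_j$ on the window for $j\le j_H$, so the search still reaches $j_H-J_+$ on $\mathcal G_\delta$.

For each of the boundedly many $j>j_H$, the bias is $ub_{j_H}+e_j$, where $e_j$ comes from $m_0$ and $|b_{j_H}|\ge c$. The values of $u$ with $\|ub_{j_H}+e_j\|\le\varepsilon|b_{j_H}|$ form a set of diameter at most $2\varepsilon$. For a small fixed $\varepsilon$, some $u$ avoids all these sets. The last paragraph of the preceding proof now applies.

We use this fact repeatedly. At stage $k$ add a function $m_k\in\mathcal F(s,L_k)$, with $L_k\le2^{-k}L$. Choose $n_k>n_{k-1}$ so large that the resulting lower bound on $R_{n_k}$ exceeds $k\delta_{n_k}$.

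Since $m_k$ vanishes near $x_0$, it and its derivatives up to order $s'$ are $O(L_k)$ on compact sets. For fixed $n$, the risk is continuous under such perturbations, because the errors are normal. So $L_k$ can be taken small enough that each earlier risk $R_{n_i}$ retains a fraction $1-2^{-k}$ of its value. Then $m=\sum m_k$ lies in $\mathcal F(s,L)$ and has $R_{n_k}(m)\ge k\delta_{n_k}/2$. ∎

## 4 Examples

### 4.1 The recommended tuning

Ruppert's recommendation, with $t=2$, is $J_1=J_2=1$. The three conditions in (3) then determine the filter:
$$W(z)=-\frac{(z-1)(z-q^{2r+1})}{z\,(q^r-1)(q^{r+1}-1)}.$$
Thus $\alpha=2r+1$ for every $q$, and refining the grid does not help. With $r=2$ this is the example $|x|^5$ of section 1.

Take $d=1$, $K=0$ and $s=p+1$. By Theorem 3, local linear EBBS is not uniformly consistent for any window with $n^{-1/5}\le\lambda\le n^{-1/11}$. For local quadratics the range is $n^{-1/7}\le\lambda\le n^{-1/15}$, and the undetected bias is proportional to $h^7$. Across the interval $[.3,2]$ of Ruppert's spatial adaptation example, such a bias grows by a factor of about $6\times10^5$.

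### 4.2 A stable two-term filter

Consider
$$W(z)=c\,(1-1/z)(1+\gamma/z)^N.$$
At $\gamma=0$ we have $W(q^r)<W(q^{r+1})$. At $\gamma=1$ the inequality is reversed if $N$ is large. So some $\gamma\in(0,1)$ and some $c>0$ give (3) with $t=2$, and the root condition holds.

For $q=1.2$ and $r=2$, the value $N=5$ is enough. The filter then uses bandwidths from about $h_j/3$ to $h_j$. Ruppert's asymptotics for smooth $m$ suggested using only bandwidths *larger* than $h_j$. By Theorem 1(b), stability with two terms requires smaller ones.

## 5 Further topics

### 5.1 Selection at a single point

One might suspect that the failure is a rare event, or that it is due to the first-local-minimum rule. With *span* $=0$ we can address both points.

Call $\hat j$ a *scanning rule* if, for each $j<M$, the event $\{\hat j\le j\}$ is determined by $\hat B_0(x_0),\dots,\hat B_{j+1}(x_0)$. The rule may depend on the design and on the true $\sigma$. EBBS with known variance is an example.

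**Theorem 4.** *Let $\nu$ be the point mass at $x_0$, and let the filter have $\alpha\ge r$.*

*(a) If $h_0/h_*\to\infty$, there are $m_n\in\mathcal F(s,L)$ and $c>0$ such that the rule of section 2.3 satisfies*
$$P\{|\hat m_{\hat j}(x_0)-m_n^{(\mathbf k)}(x_0)|\ge c\}\to1.$$

*(b) For every scanning rule there is a nonrandom sequence $\bar h$ such that, for all $s\in(K,p+1]$ and $L>0$,*
$$\bar R_n\ge c\{\bar h^{2(s-K)}+v(\bar h)\}.$$
*In particular, no scanning rule attains $\rho_n\,n^{o(1)}$ for two different values of $s$.*

*Proof.* Let $z$ be a zero of modulus $q^\alpha$. We use Lemma 2 with $\ell=0$ and $j_1=-J_-$. As in (15), we choose $\zeta$ so that the last $J_++1$ real parts below are bounded away from zero.

(a) Take $j_2=j_H$ and
$$b_j=a\{h_0^{s-K}\theta^j/W(\theta)+\operatorname{Re}(\zeta z^{j-j_H})\}.$$
Since $\alpha\ge s-K$, we have $\Lambda\le Ca$. For $0\le j\le j_H-J_+$ we have $B_j=ah_0^{s-K}\theta^j$. Moreover
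$$\sum_{j\ge0}\theta^{-2j}E\xi_j^2\le Cv_0=o(h_0^{2(s-K)}).$$
So with probability tending to one, $|\xi_j|\le(1-\theta)B_j/4$ throughout this range. Then $Q_j$ decreases up to $j_H-J_+$. From there on the absolute bias is at least $c$, and the noise is $O_P(n^{-1/2})$.

(b) Let $\bar j$ be a median of $\hat j$ under $m=0$, and put $\bar h=h_{\bar j}$. Under $m=0$, Lemma 1(i) gives
$$P\Big\{\min_{0\le j\le\bar j}|\hat m_j(x_0)|\le\delta v_{\bar j}^{1/2}\Big\}\le C\delta\sum_{j\le\bar j}(v_{\bar j}/v_j)^{1/2}\le\tfrac14$$
for small $\delta$. Hence $\bar R_n\ge cv(\bar h)$.

Next take $j_2=\min(\bar j+J_+,j_H)$, so that $h_{j_2}\asymp\bar h$, and
$$b_j=a\,h_{j_2}^{s-K}\operatorname{Re}(\zeta z^{j-j_2}).$$
Again $\Lambda\le Ca$. Now $B_j=0$ for $0\le j\le j_2-J_+$. So the event $\{\hat j\ge j_2-J_+\}$ has the same probability as under $m=0$, which is at least $1/2$.

For $j\ge j_2-J_+$ the absolute bias is at least $c\bar h^{s-K}$. With probability at least $3/4$, the noise in all these estimates is at most $Cv(\bar h)^{1/2}$. Thus
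$$\bar R_n\ge\tfrac14\{c\bar h^{s-K}-Cv(\bar h)^{1/2}\}_+^2.$$
The two lower bounds together give the inequality. Finally, the rate $\rho_nn^{o(1)}$ forces $\bar h=n^{-1/(2s+d)+o(1)}$, which can hold for only one $s$. ∎

### 5.2 A safeguard

Any filter can be made safe by also examining the estimates themselves, in the manner of Lepski (1990). Fix $\gamma>4\sup\sigma^2/\underline\sigma^2$. Let $\tilde j$ be the smaller of $\hat j$ and the first $j$, if any, with
$$\|\hat m_{j+1}-\hat m_j\|^2>\gamma\hat V_j.$$
No new local polynomial fits are needed.

**Theorem 5.** *If $h_0=O(h_*)$, then for every filter,*
$$\sup_{m\in\mathcal F(s,L)}E\|\hat m_{\tilde j}-m^{(\mathbf k)}\|^2\le C\{\rho_n+v(\lambda)\}.$$

*Proof.* Choose $j_*$ as in Theorem 2, but also so that the mean of $\hat m_{j+1}-\hat m_j$ has norm at most $\delta v_j^{1/2}$ for $j<j_*$. For such $j$, the noise in this difference has mean square norm at most $4\sup\sigma^2\int\hat v_j\,d\nu$. It also satisfies the operator bound of Lemma 1(ii), by the same proof.

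On the other hand, $\gamma\hat V_j\ge\gamma\underline\sigma^2\int\hat v_j\,d\nu$. So by (5), if $\delta$ is small, the new test stops at $j$ with probability at most $C\exp\{-c(\lambda/h_j)^d\}$. Hence (6) holds for $\tilde j$.

If $\tilde j\ge j_*$, then
$$\|\hat m_{\tilde j}-\hat m_{j_*}\|\le\sum_{j\ge j_*}(\gamma\hat V_j)^{1/2}\le C\rho_n^{1/2}.$$
Since $E\|\mathcal E_{j_*}\|^2\le C\rho_n$, the result follows. ∎

With the grid and window of Corollary 1(b), this rule attains $\rho_n$ for every $s\in(K,p+1]$, with no logarithmic loss.

## 6 Conclusions

An empirical bias estimate can be judged by its accuracy when model (1) holds, and by its stability when the model does not hold. When at most one smaller bandwidth is used, a second term in the model improves the first and destroys the second. The largest zero of the filter measures the damage.

These are worst-case results, and they do not contradict the good performance of $t=2$ on most of Ruppert's test functions. They do support his observation that $t=1$ was the more dependable choice. With $t\ge2$ we suggest a stable filter or the safeguard of section 5.2.

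We have not determined the maximal risk for a window of fixed size, which includes the global bandwidth. Nor have we shown that the factor $\log^2n$ is attained when the window is much wider than $h_*$.
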